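# WHEN CAN TASKS SHARE ADVERSARIAL EXAMPLES? A CAPACITY THRESHOLD FOR WASSERSTEIN ROBUST MULTI-OBJECTIVE OPTIMIZATION WITH GAUSSIAN-SMOOTHED DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wasserstein distributionally robust multi-objective optimization builds a separate adversarial example for each of $m$ tasks. We determine when this factor $m$ can be avoided, counting calls to an oracle that returns all losses and gradients at one input. We assume generalized smoothness, bounded fourth moments, strongly concave inner problems, bounded perturbations, and a common Gaussian-smoothed nominal distribution on $\mathbb R^k$. Let $a$, bounded away from one, be the ratio of the input smoothness constant to the Wasserstein penalty. Let $\mathrm{cap}(a)$ be the capacity of the binary symmetric channel with crossover probability $(1-a)/2$. For small $\epsilon$ and $k\,\mathrm{cap}(a)\gg\log(1/\epsilon)$, there is a threshold at $m=\exp((1+o(1))k\,\mathrm{cap}(a))$. Below it, computing a common descent direction to accuracy $\epsilon$ requires $\tilde\Omega(m\epsilon^{-2})$ calls, so separate inner loops are optimal up to logarithms. Above it, the complexity is $\exp((1+o(1))k\,\mathrm{cap}(a))$ up to powers of $\log m$, attained by a nonadaptive estimator with no inner loop. The same bounds hold for finding an $\epsilon$-Pareto stationary point that worsens no objective, with an additional $\tilde{\mathcal O}(\epsilon^{-3})$ in the upper bound.

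## 1 INTRODUCTION

Gradient methods for multi-objective optimization (MOO) move along a direction that decreases every objective (Désidéri, 2012). When tasks share their inputs, one evaluation of the model's Jacobian supplies a stochastic gradient for every task. The number of evaluations needed to find such a direction then grows only logarithmically with the number of tasks. Robustness to $f$-divergence shifts (Yang et al., 2026) also keeps the evaluation points common, because it only reweights the data.

Wasserstein robustness moves the data, and each task moves them differently. Anonymous (2027) introduced Wasserstein distributionally robust MOO and proved an $\mathcal O(\epsilon^{-4})$ sample bound for a method that runs one gradient-ascent loop per task and per sample. That paper leaves cheaper inner solvers to future work. Variance reduction improves the generalized-smooth MOO rate to $\mathcal O(\epsilon^{-3})$ (Zhuo et al., 2026), but still evaluates every objective's gradient. The lower bounds of Arjevani et al. (2023) and Peng et al. (2026) concern a single objective, so they do not address whether tasks can share evaluations. Mao et al. (2020) show that one perturbation has difficulty attacking many tasks, but give no oracle bound. Sinkhorn robust optimization (Wang et al., 2021) reweights random inputs, but does so for a different, entropically regularized objective. This leaves the following question:

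*How many inputs must be evaluated to decrease $m$ Wasserstein robust objectives at once?*

Table 1: Calls to an oracle that evaluates all tasks at one input. The first two rows multiply the published rate by $m$ inner loops and ignore any further dependence on $m$. The last three assume Gaussian-smoothed data. Section 4 defines $\Gamma\le m$ and $\mathcal I_*$ and gives the parameter ranges.

| Method | Guarantee | Calls |
|---|---|---|
| Anonymous (2027) | Stationarity | $\tilde{\mathcal O}(m\epsilon^{-4})$ |
| Zhuo et al. (2026), with inner loops | Stationarity | $\tilde{\mathcal O}(m\epsilon^{-3})$ |
| Theorem 4.2 | Common descent direction | $\tilde{\mathcal O}(\Gamma\epsilon^{-2})$ |
| Theorem 4.2 | Stationarity, no objective worse | $\tilde{\mathcal O}(\Gamma\epsilon^{-2}+\epsilon^{-3})$ |
| Theorem 4.1 | Either of the last two | $\tilde\Omega(\min\{m,e^{(1-\eta)\mathcal I_*}\}\epsilon^{-2})$ |

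We answer it by viewing the adversary as a channel whose input is the task and whose output is the perturbed sample. Our contributions, under the assumptions of Section 4, are as follows.

- We prove that tasks cannot share evaluations below the capacity of this channel. The lower bound covers all adaptive randomized algorithms and every Gaussian-smoothed distribution, once the capacity exceeds a constant and $k\gtrsim\log(1/\epsilon)$.
- We give an estimator that serves all tasks with the same random queries. For bounded perturbations, it matches the leading constant in the exponent when the capacity is much larger than $\log(1/\epsilon)$. When the capacity is bounded, it finds a common descent direction with $\epsilon^{-2-o(1)}\,\mathrm{polylog}(m)$ calls.

## 2 PRELIMINARIES

### 2.1 MULTI-OBJECTIVE OPTIMIZATION

Let $H_1,\dots,H_m:\mathbb R^d\to\mathbb R$ with $m\ge2$, and write $\nabla H(x)\lambda=\sum_i\lambda_i\nabla H_i(x)$. A point $x$ is *$\epsilon$-Pareto stationary* if $\|\nabla H(x)\lambda\|\le\epsilon$ for some probability vector $\lambda$.

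Such a point can be found by minimizing $H_1$ alone, so stationarity by itself admits no lower bound that grows with $m$. The other gradients serve to decrease all objectives together. We therefore study one step, and one complete run, of multi-gradient descent from a given $x_0$.

**Definition 2.1 (Problem D).** *Return either a unit vector $e$ with $\langle\nabla H_i(x_0),e\rangle\le-\epsilon/2$ for all $i$, or a correct declaration that $x_0$ is $\epsilon$-Pareto stationary.*

**Definition 2.2 (Problem O).** *Return an $\epsilon$-Pareto stationary point in $\mathcal S=\{x:H_i(x)\le H_i(x_0)\text{ for all }i\}$.*

### 2.2 WASSERSTEIN DISTRIBUTIONALLY ROBUST OPTIMIZATION

For losses $f_i:\mathbb R^d\times\mathbb R^k\to\mathbb R$, a nominal distribution $\mathbb P$ and a penalty $\gamma$, the robust objectives are (Sinha et al., 2018)

$$H_i(x)=\mathbb E_{w\sim\mathbb P}\max_y\Big\{f_i(x,y)-\frac\gamma2\|y-w\|^2\Big\}.\tag{2.1}$$

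We write $g_i(x,w)$ for $\nabla_xf_i(x,y)$ at the maximizer $y$.

### 2.3 ORACLE MODEL

A *call* at any $(x,y)$ returns the values and gradients of all $m$ losses there. For a given $\mathbb P$, let $N_D$ and $N_O$ be the smallest numbers of calls with which a randomized algorithm solves Problems D and O with probability $2/3$. The guarantee must hold for every $d$ and all losses satisfying the assumptions below. Arithmetic is exact and is not counted.

## 3 A SHARED-QUERY MULTI-GRADIENT ALGORITHM

Suppose that $\nabla_yf_i$ is $L_w$-Lipschitz and bounded by $\gamma R$, and that $\mathbb P=\mathbb P_0*\mathcal N(0,\mathrm{Id})$. With $a=L_w/\gamma<1$, define

$$\mathrm{cap}(a)=\frac{1+a}2\log(1+a)+\frac{1-a}2\log(1-a),\qquad\mathcal I=k\,\mathrm{cap}(a)+\frac{R^2}2.\tag{3.1}$$

We will use the standard bounds $a^2/2\le\mathrm{cap}(a)\le a^2$.

Fix $x$ and put $F_i=f_i(x,\cdot)/\gamma$. The maximizer in (2.1) solves $w=y-\nabla F_i(y)$. Thus *every* input $y$ is an exact adversarial example for *every* task, each time for a different nominal point $w$. It remains to weight $y$ correctly.

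Let $F_i^\tau(y)=\mathbb EF_i(y+\tau Z)$, where $Z$ is standard Gaussian and $\tau$ is small. Let $T_i$ be the inverse of $y\mapsto y-\nabla F_i^\tau(y)$. For $w\sim\mathcal N(z,\mathrm{Id})$, the density of $T_i(w)$ relative to $\mathcal N(z,\mathrm{Id})$ is

$$\omega_i(y)=\exp\Big(\langle y-z,\nabla F_i^\tau(y)\rangle-\tfrac12\|\nabla F_i^\tau(y)\|^2\Big)\det\big(\mathrm{Id}-\nabla^2F_i^\tau(y)\big).\tag{3.2}$$

The same change of variables underlies convex potential flows (Huang et al., 2021).

Log-determinants are often estimated by a series of iterated matrix-vector products (Behrmann et al., 2019), but those queries would depend on the task. We use products of independent sketches, in the spirit of Li et al. (2014). Let $\hat A_{i,1},\dots,\hat A_{i,J}$ be independent averages of $n$ copies of

$$\frac{\nabla F_i(y+\tau Z)-\nabla F_i(y-\tau Z)}{2\tau}\,Z^\top,$$

with the same vectors $Z$ for all tasks. Our estimate of $\log\omega_i(y)$ is

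$$\hat\Lambda_i=\langle y-z,\nabla F_i(y)\rangle-\tfrac12\|\nabla F_i(y)\|^2-\sum_{j=1}^J\frac1j\operatorname{tr}(\hat A_{i,1}\cdots\hat A_{i,j}).\tag{3.3}$$

We exponentiate it with little bias by the series method of Bhanot & Kennedy (1985). For a bias level $\zeta\le1/4$ and a large constant $C$, set

$$s=2\log(1/\zeta),\qquad\varrho=\sqrt k+\sqrt{2s}+R,\qquad\log M=(1+2R/\sqrt k)\,\mathcal I+C\sqrt{\mathcal Is},$$

$$\tau=\frac{\zeta}{4\varrho\sqrt k},\qquad n=\lceil C(1+\mathcal I)\rceil,\qquad J=\Big\lceil C\log\frac{2+\mathcal I}\zeta\Big\rceil.$$

**Algorithm 1** Shared robust gradients at $x$

Repeat steps 1–4 independently $\lceil M\rceil$ times, and return for each task the average $\hat g_i$ of the recorded vectors.

1. Draw $z\sim\mathbb P_0$ and $y\sim\mathcal N(z,\mathrm{Id})$.
2. Let the pilot $\Lambda_i^0$ be the median of $\lceil C\log(mM/\zeta)\rceil$ independent copies of (3.3).
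3. From $J$ further copies, form $\hat\omega_i=e^{\Lambda_i^0}\sum_{j=0}^J\frac1{j!}\prod_{l=1}^j(\hat\Lambda_i^{(l)}-\Lambda_i^0)$.
4. Record $\hat\omega_i\nabla_xf_i(x,y)$ if $\|y-z\|\le\varrho$ and $\Lambda_i^0\le1+\log M$. Otherwise record zero.

All query points can be drawn before any oracle answer is seen.

## 4 COMPLEXITY ANALYSIS

We state the assumptions and the main results here. Complete proofs are in Appendices A and B.

**Assumption 1 (Generalized smoothness).** *Each $f_i$ is continuously differentiable, and $\nabla_yf_i$ is $L_w$-Lipschitz in $(x,y)$. Let $\ell(u)=L_0+L_1u^v$ with $0\le v<2$. Around any point $p$, the map $\nabla_xf_i$ is $\ell_p$-Lipschitz on the ball of radius $G/\ell_p$, where $\ell_p=\ell(\|\nabla_xf_i(p)\|+G)$.*

**Assumption 2 (Strong concavity).** *We have $a=L_w/\gamma\le\bar a$ for a constant $\bar a<1$.*

**Assumption 3 (Fourth moment and initial gap).** *Each $H_i$ is finite and differentiable, with $\nabla H_i(x)=\mathbb Eg_i(x,w)$ and $\mathbb E\|g_i(x,w)-\nabla H_i(x)\|^4\le\sigma^4$. Also, $H_i(x_0)-\inf H_i\le\Delta$.*

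These are the first three assumptions of Anonymous (2027), with unbiasedness and the initial gap made explicit.

**Assumption 4 (Bounded perturbation).** *Everywhere, $\|\nabla_yf_i\|\le\gamma R$, where $R\ge1$.*

The adversary therefore moves each point by at most $R$. The inner optimality gap at $y=w$ lies between $\|\nabla_yf_i\|^2/(2(\gamma+L_w))$ and $\|\nabla_yf_i\|^2/(2(\gamma-L_w))$. Up to constants, Assumption 4 is thus their bounded initialization gap, imposed at every point.

**Assumption 5 (Gaussian-smoothed data).** *All tasks share $\mathbb P=\mathbb P_0*\mathcal N(0,\mathrm{Id})$, and the algorithm can sample from $\mathbb P_0$.*

This assumption is additional. It describes training with Gaussian data augmentation, with inputs scaled to unit noise.

Positive constants $c,C$ may depend on the positive numbers $L_0,L_1,G,L_w,\sigma,\Delta,\bar a$, on $v$, and on $\eta$ where it appears. They do not depend on $m,d,k,\gamma,R,\epsilon$ or $\mathbb P_0$. Tildes hide powers of $\log(mR/\epsilon)$.

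**Theorem 4.1 (Lower bound).** *Fix $\eta\in(0,1)$ and consider the class given by Assumptions 1–5. Suppose that either*

*(i) $\mathbb P_0$ is arbitrary and $\mathcal I_*=k\,\mathrm{cap}(a)$, or*

*(ii) $\mathbb P_0$ is a point mass, $R\le c\sqrt k$, and $\mathcal I_*=\mathcal I$.*

*If $\epsilon\le c$, $k\ge C\log(1/\epsilon)$ and $\mathcal I_*\ge C$, then*

$$\min\{N_D,N_O\}\ \ge\ \frac{c\,\min\{m,e^{(1-\eta)\mathcal I_*}\}}{\epsilon^2\log^2(1/\epsilon)}.$$

*This holds even if $\mathbb P$ is known, $d=1$, and the losses are convex in $x$ with globally Lipschitz gradients.*

**Theorem 4.2 (Upper bound).** *Under Assumptions 1–5, for $\epsilon\le c$,*

$$N_D=\tilde{\mathcal O}(\Gamma\epsilon^{-2}),\qquad N_O=\tilde{\mathcal O}(\Gamma\epsilon^{-2}+\epsilon^{-3}),$$

*where*

$$\Gamma=\min\Big\{m,\ \exp\Big((1+2R/\sqrt k)\,\mathcal I+C\sqrt{\mathcal I\log(1/\epsilon)}\Big)\Big\}.$$

**Corollary 4.3 (Threshold).** *Under Assumptions 1–5, let $\epsilon\to0$ with $\log(1/\epsilon)=o(\mathcal I)$. Suppose that $R$ is bounded, or that $\mathbb P_0$ is a point mass and $R=o(\sqrt k)$.*

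*(a) If $\log m\le(1-\eta)\mathcal I$ for a fixed $\eta>0$, then $N_D=\tilde\Theta(m\epsilon^{-2})$. The same holds for $N_O$ if also $m\ge1/\epsilon$.*

*(b) If $\log m\ge\mathcal I$ and $\log\log m=o(\mathcal I)$, then $N_D$ and $N_O$ both equal $e^{(1+o(1))\mathcal I}$.*

The corollary follows from the two theorems because its hypotheses give $\mathcal I_*/\mathcal I\to1$, $R/\sqrt k\to0$ and $k/\log(1/\epsilon)\to\infty$.

For a fixed ratio $L_w/\gamma$ in high dimension, no inner solver can therefore save more than logarithmic factors on Problem D until the number of tasks is exponential in $k$. In contrast, if $\gamma\ge L_w\sqrt k$ and $R$ is bounded, then $\mathcal I$ is bounded. Algorithm 1 then removes both the inner loops and the factor $m$ from Problem D, although the adversary may still move every sample by a constant distance.

*Proof sketch.* Importance sampling needs roughly the exponential of the typical log-density ratio in samples (Chatterjee & Diaconis, 2018). The Jacobian of $T_i$ has eigenvalues in $[1/(1+a),1/(1-a)]$. Because $T_i$ moves points only a bounded distance, these eigenvalues typically average to nearly one. Compression is then greatest when a fraction $(1+a)/2$ of them sit at the lower endpoint and the rest at the upper endpoint. The resulting log-density ratio is $k\,\mathrm{cap}(a)$.

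For the lower bound, losses whose curvature alternates between nearly $\pm L_w$ in each coordinate attain this compression. With random phases they form a code, so the adversarial examples of different tasks lie in separated regions. We hide each task's gradient in its own region.

## 5 CONCLUSION

For Gaussian-smoothed data with bounded perturbations, a channel capacity determines when tasks can share adversarial examples, provided that capacity is much larger than $\log(1/\epsilon)$. Two gaps remain. When $\mathcal I$ is comparable to $\log(1/\epsilon)$, our bounds can differ by a power of $\epsilon$. We also prove no lower bound matching the $\epsilon^{-3}$ term for Problem O.

## REFERENCES

Anonymous. A stochastic multi-gradient algorithm for Wasserstein distributionally robust multi-objective optimization. Submitted to *ICLR*, 2027.

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

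J. Behrmann, W. Grathwohl, R. Chen, D. Duvenaud, and J.-H. Jacobsen. Invertible residual networks. *ICML*, 2019.

G. Bhanot and A. Kennedy. Bosonic lattice gauge theory with noise. *Physics Letters B*, 1985.

S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Annals of Applied Probability*, 2018.

J.-A. Désidéri. Multiple-gradient descent algorithm (MGDA) for multiobjective optimization. *Comptes Rendus Mathématique*, 2012.

C. Fang, C. Li, Z. Lin, and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.

N. Haghtalab, M. Jordan, and E. Zhao. On-demand sampling: Learning optimally from multiple distributions. *NeurIPS*, 2022.

D. Hsu and S. Sabato. Loss minimization and parameter estimation with heavy tails. *JMLR*, 2016.

C.-W. Huang, R. Chen, C. Tsirigotis, and A. Courville. Convex potential flows. *ICLR*, 2021.

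J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. *Israel Journal of Mathematics*, 1986.

H. Li, J. Qian, Y. Tian, A. Rakhlin, and A. Jadbabaie. Convex and non-convex optimization under generalized smoothness. *NeurIPS*, 2023.

Y. Li, H. Nguyen, and D. Woodruff. On sketching matrix norms and the top singular vector. *SODA*, 2014.

C. Mao et al. Multitask learning strengthens adversarial robustness. *ECCV*, 2020.

Y. Peng, Z. Tang, and W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.

C. Shannon. Certain results in coding theory for noisy channels. *Information and Control*, 1957.

A. Sinha, H. Namkoong, and J. Duchi. Certifying some distributional robustness with principled adversarial training. *ICLR*, 2018.

A. Üstünel and M. Zakai. *Transformation of Measure on Wiener Space*. Springer, 2000.

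J. Wang, R. Gao, and Y. Xie. Sinkhorn distributionally robust optimization. arXiv:2109.11926, 2021.

Y. Yang, F. Zhuo, Z. Chen, H. Huang, and Y. Zhou. From dual tracking to clipping: Provably faster distributionally robust multi-objective optimization. arXiv:2605.05660, 2026.

F. Zhuo, Y. Yang, and Y. Zhou. ClipVR-MGDA: Optimal stochastic algorithm for generalized-smooth multi-objective optimization. arXiv:2612.12134, 2026.

## A PROOF OF THEOREM 4.2

We omit the task index when only one task is involved.

### A.1 REGULARITY

The gradient bound below adapts the sublevel-set argument of Li et al. (2023).

**Lemma A.1.** *The map $\nabla_xf(x,\cdot)$ is $L_w$-Lipschitz. For $x,x'$ within distance $c$ of $\mathcal S$,*

$$\mathbb E\|g(x,w)\|^2\le C,\qquad\mathbb E\|g(x,w)-g(x',w)\|^2\le C\|x-x'\|^2.$$

*Proof.* Integrating $\nabla_yf$ along a segment shows that $x\mapsto f(x,y)-f(x,y')$ is $L_w\|y-y'\|$-Lipschitz. This proves the first claim.

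Fix $w$ and put $\beta(x)=1+\|g(x,w)\|$. The inner maximizer is $a/(1-a)$-Lipschitz in $x$. By Assumption 1, $g(\cdot,w)$ has local Lipschitz constant at most $C_0\beta^2$, so $1/\beta$ is $C_0$-Lipschitz. Suppose $\beta(x)\le\beta(x')$. If $2C_0\beta(x)\|x-x'\|\le1$, then $\beta\le2\beta(x)$ along the segment. Otherwise use $\|g(x,w)-g(x',w)\|\le2\beta(x')$. Both cases give

$$\|g(x,w)-g(x',w)\|\le C_1\beta(x)\beta(x')\|x-x'\|,\qquad C_1=4C_0.$$

The function $B(x)=1+\sigma+\|\nabla H(x)\|$ bounds the $L^4$ norm of $\beta(x)$. Hence the left side has $L^2$ norm at most $C_1B(x)B(x')\|x-x'\|$. In particular, $1/B$ is $C_1$-Lipschitz, so it suffices to bound $B$ on $\mathcal S$.

If $B\ge2(1+\sigma)$, a steepest-descent step of length $1/(8C_1B)$ changes the gradient by at most $B/4$. It lowers $H$ by at least $1/(32C_1)$ and at most halves $B$. Starting from $\mathcal S$, at most $32C_1\Delta$ such steps are possible. Thus $B\le2^{32C_1\Delta+1}(1+\sigma)$ on $\mathcal S$. ∎

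### A.2 THE DENSITY RATIO

**Lemma A.2.** *For $w\sim\mathcal N(z,\mathrm{Id})$, with probability at least $1-2e^{-s}$, both $\omega(T(w))\le M$ and $\|T(w)-z\|\le\varrho$.*

*Proof.* Translate so that $z=0$, and let $u(w)=T(w)-w=\nabla F^\tau(T(w))$. Then $\|u\|\le R$, and $\nabla u$ is symmetric with eigenvalues $b_l\in[-a/(1+a),a/(1-a)]$. By (3.2),

$$\log\omega(T(w))=\langle w,u\rangle+\tfrac12\|u\|^2-\sum_l\log(1+b_l).$$

The convex function $-\log(1+b)$ lies below its chord on this interval:

$$-\log(1+b)\le\mathrm{cap}(a)-\chi b,\qquad\chi=\frac{(1-a^2)\operatorname{artanh}a}{a}\in[1-a^2,1].$$

With $D=\langle w,u\rangle-\operatorname{div}u$, it follows that

$$\log\omega(T(w))\le\mathcal I+\chi D+a^2R\|w\|.\tag{A.1}$$

With probability at least $1-e^{-s}$, we have $\|w\|\le\sqrt k+\sqrt{2s}$. On this event $\|T(w)\|\le\varrho$. Since $a^2k\le2\mathcal I$ and $R^2\le2\mathcal I$, the last term in (A.1) is then at most $2\mathcal IR/\sqrt k+2\sqrt{\mathcal Is}$.

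We bound $D$ by a change of variables familiar from Wiener space (Üstünel & Zakai, 2000). Put $\bar b=a/(1-a)$ and $V=R^2+2k\bar b^2\le C\mathcal I$. For $0\le t\le1/(2\bar b)$, the map $w\mapsto w-tu(w)$ is a diffeomorphism. Using $\log(1-r)\ge-r-r^2$ for $|r|\le1/2$,

$$1=\mathbb E\big[e^{t\langle w,u\rangle-t^2\|u\|^2/2}\det(\mathrm{Id}-t\nabla u)\big]\ge e^{-t^2V/2}\,\mathbb Ee^{tD}.$$

If $s\le k/4$, the choice $t=\sqrt{2s/V}$ is allowed and gives $D\le\sqrt{2Vs}$ with probability at least $1-e^{-s}$. If $s>k/4$, the norm event already gives $D\le R\|w\|+k\bar b\le C\sqrt{Vs}$. Substituting in (A.1) completes the proof. ∎

### A.3 THE SHARED ESTIMATOR

**Lemma A.3.** *Fix $z,y$ with $\|y-z\|\le\varrho$, and let $\Lambda=\log\omega(y)$. Then $|\mathbb E\hat\Lambda-\Lambda|\le\zeta$ and $\mathbb E(\hat\Lambda-\Lambda)^2\le1/4$.*

*Proof.* Put $A=\nabla^2F^\tau(y)$ and $Y(Z)=[\nabla F(y+\tau Z)-\nabla F(y-\tau Z)]/(2\tau)$. Gaussian integration by parts gives $\mathbb E[YZ^\top]=A$. The $j$-th trace in (3.3) therefore has mean $\operatorname{tr}A^j$.

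Truncating the series $\log\det(\mathrm{Id}-A)=-\sum_j\operatorname{tr}(A^j)/j$ costs at most $2\mathcal I\bar a^{J-1}/(1-\bar a)\le\zeta/2$. Since $\|\nabla F-\nabla F^\tau\|\le\tau\sqrt k$, the first two terms of (3.3) err by at most $(\varrho+R)\tau\sqrt k\le\zeta/2$. This proves the bias bound.

The map $Y$ is odd and $a$-Lipschitz. The Gaussian Poincaré inequality gives $\mathbb E\|K^\top Y\|^2\le a^2\|K\|_F^2$ for every matrix $K$. A second application gives

$$\operatorname{Var}(Y^\top KZ)\le2a^2\,\mathbb E\|KZ\|^2+2\,\mathbb E\|K^\top Y\|^2\le4a^2\|K\|_F^2.$$

So the independent centered matrices $\Xi_l=\hat A_l-A$ have covariance operators of norm at most $4a^2/n$.

Expand $\operatorname{tr}\prod_{l\le j}(A+\Xi_l)$. Terms containing different sets of the $\Xi_l$ are orthogonal in $L^2$. By cyclicity, a term containing $r\ge1$ of them equals

$$\operatorname{tr}(\Xi_{l_1}A^{n_1}\cdots\Xi_{l_r}A^{n_r}),\qquad n_1+\dots+n_r=j-r.$$

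This is a multilinear form whose squared coefficients sum to $\prod_p\|A^{n_p}\|_F^2\le k^ra^{2(j-r)}$. With $\nu=4a^2k/n$, we obtain

$$\operatorname{Var}\operatorname{tr}(\hat A_1\cdots\hat A_j)\le\sum_{r=1}^j\binom jr\nu^ra^{2(j-r)}\le j\nu(a^2+\nu)^{j-1}.$$

Our choice of $n$ makes $\nu$ an arbitrarily small constant, so $a^2+\nu\le(1+\bar a^2)/2$. Summing over $j$, the standard deviation of $\hat\Lambda$ is at most $C\sqrt\nu\le1/4$. Adding the bias proves the second claim. ∎

By Lemma A.3, each copy of $\hat\Lambda$ is within $1$ of $\Lambda$ with probability at least $3/4$. We will run Algorithm 1 at most $C(m/\epsilon)^3$ times, with $\zeta=c\epsilon$. By Hoeffding's inequality and a union bound, with probability $0.99$ every pilot at a point with $\|y-z\|\le\varrho$ is within $1$ of its target. We may therefore analyze the *ideal* algorithm that replaces any inaccurate pilot by $\Lambda$.

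**Lemma A.4.** *For $x\in\mathcal S$, the ideal algorithm satisfies*

$$\|\mathbb E\hat g_i-\nabla H_i(x)\|\le C\zeta,\qquad\mathbb E\|\hat g_i\|^2\le C\qquad\text{for all }i.\tag{A.2}$$

*Proof.* Condition on $z$, on $y$ with $\|y-z\|\le\varrho$, and on the pilot. The factors in step 3 are independent and have $L^2$ norm at most $3/2$. Thus $\hat\omega$ has $L^2$ norm at most $e^{\Lambda^0+3/2}\le e^{5/2}\omega$. Its mean is $e^{\Lambda^0}$ times the degree-$J$ Taylor polynomial of the exponential at $\mathbb E\hat\Lambda-\Lambda^0$. This equals $\omega(1+\mathcal O(\zeta))$. Step 4 keeps the sample whenever $\omega\le M$, and discards it whenever $\omega>e^2M$.

Let $\varphi=\nabla_xf(x,\cdot)$. The point $T(w)$ is within $\tau\sqrt k/(1-a)$ of the exact maximizer. By Lemma A.1, $\|\varphi(T(w))-g(x,w)\|\le C\zeta$ and $\mathbb E\|\varphi(T(w))\|^2\le C$. By (3.2), one recorded vector has second moment at most

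$$CM\,\mathbb E[\omega(y)\|\varphi(y)\|^2]=CM\,\mathbb E\|\varphi(T(w))\|^2\le CM.$$

By Lemma A.2 and Cauchy–Schwarz, discarding adds bias at most $Ce^{-s/2}=C\zeta$. Averaging $\lceil M\rceil$ records gives (A.2). ∎

Call any procedure satisfying (A.2) a *round*. Algorithm 1 costs $M$ times a polynomial in $1+\mathcal I$ and $\log(m/\zeta)$. Powers of $1+\mathcal I$ can be absorbed into $e^{C\sqrt{\mathcal Is}}$.

Alternatively, draw $w$ and iterate the contraction $y\leftarrow w+\nabla F_i(y)$ from $y=w$ for $\mathcal O(\log(R/\zeta))$ steps per task. By Lemma A.1, this also gives a round. The cheaper choice costs $\tilde{\mathcal O}(\Gamma)$ calls.

### A.4 FROM GRADIENT ESTIMATES TO DESCENT

We use the following selection rule (Hsu & Sabato, 2016). Suppose that each of $q$ independent estimates is within $r$ of a vector with probability at least $3/4$. With probability at least $1-e^{-q/8}$, some estimate is within $2r$ of a majority of them, and any such estimate is within $3r$ of the vector.

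**Problem D.** An average of $C\epsilon^{-2}$ rounds estimates each $\nabla H_i(x_0)$ within $\epsilon/12$ with probability $3/4$. Selection from $\mathcal O(\log m)$ averages gives error at most $\epsilon/4$ for all tasks with probability $0.99$. Let $v$ be the minimum-norm point in the convex hull of the estimates. If $\|v\|\le3\epsilon/4$, then $x_0$ is $\epsilon$-Pareto stationary. Otherwise every estimate has inner product at least $\|v\|^2$ with $v$, so $e=-v/\|v\|$ is a valid direction.

**Problem O.** We combine rounds with two standard tools: multiplicative weights over tasks, as in Haghtalab et al. (2022), and gradient differences, as in Fang et al. (2018).

First solve Problem D. Either we stop, or a step of length $c\epsilon$ lowers every objective by $c'\epsilon^2$. We then proceed in phases. A phase starts at $x^0$ with a known slack $\varsigma\le\Delta$, meaning $H_i(x^0)\le H_i(x_0)-\varsigma$ for all $i$. Set

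$$\alpha=\zeta=c\epsilon,\qquad p=c\epsilon/m,\qquad K=\log(m/p^2),\qquad h=\alpha\varsigma/K,\qquad W_{0,i}=1.$$

At step $t$, normalize $W_t$ to a probability vector $\lambda_t$ and do the following.

1. Compute $v_t$ within $\epsilon/4$ of $\nabla H(x^t)\lambda_t$, as described below. If $\|v_t\|\le3\epsilon/4$, return $x^t$.
2. Put $e_t=-v_t/\|v_t\|$ and $x^{t+1}=x^t+he_t$.
3. Run one round at $x^t$. Let $\hat q_{t,i}$ be $\langle\hat g_i,e_t\rangle$ clipped to $[-1/\alpha,1/\alpha]$, and put $W_{t+1,i}=W_{t,i}e^{\alpha\hat q_{t,i}}$.

For the analysis, stop at the first inaccurate $v_t$ or the first iterate outside $\mathcal S$. Let $q_{t,i}=\langle\nabla H_i(x^t),e_t\rangle$, so that $\sum_i\lambda_{t,i}q_{t,i}\le-\epsilon/2$. By (A.2), clipping adds bias at most $C\alpha$. The inequality $e^r\le1+r+r^2$ for $|r|\le1$ then gives, conditionally on the past,

$$\mathbb Ee^{\pm\alpha\hat q_{t,i}}\le1\pm\alpha q_{t,i}+\alpha\epsilon/8.$$

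Consequently

$$\frac{e^{3\alpha\epsilon t/8}}m\sum_iW_{t,i}\qquad\text{and}\qquad W_{t,i}^{-1}\exp\Big(\alpha\sum_{r<t}q_{r,i}-\frac{\alpha\epsilon t}8\Big)$$

are nonnegative supermartingales starting at one. By Ville's inequality, they all stay below $1/p$ with probability at least $1-(m+1)p$. On that event $\alpha\sum_{r<t}q_{r,i}\le K-\alpha\epsilon t/4$. Lemma A.1 bounds each Taylor remainder by $Ch^2\le h\epsilon/8$, so

$$H_i(x^t)-H_i(x^0)\le\varsigma\Big(1-\frac{\alpha\epsilon t}{8K}\Big).$$

Thus the iterates never leave $\mathcal S$. After $\lceil16K/(\alpha\epsilon)\rceil$ steps the slack has doubled, and a new phase begins. Since the slack cannot exceed $\Delta$, the algorithm returns within $\mathcal O(\log(1/\epsilon))$ phases, or $\tilde{\mathcal O}(\epsilon^{-2})$ steps.

It remains to compute $v_t$. Here we run inner loops, to accuracy $\epsilon^2$, only for sampled tasks. Let $E$ be the power of two in $[1/\epsilon,2/\epsilon)$. If $E$ divides $t$, estimate $\nabla H(x^t)\lambda_t$ directly by sampling $i\sim\lambda_t$. Otherwise let $2^j$ be the largest power of two dividing $t$, put $t'=t-2^j$, and add to $v_{t'}$ an estimate of

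$$\sum_i\lambda_{t,i}\big(\nabla H_i(x^t)-\nabla H_i(x^{t'})\big)+\sum_i(\lambda_{t,i}-\lambda_{t',i})\nabla H_i(x^{t'}).$$

In each sum, sample $i$ in proportion to the absolute value of its coefficient, and use the same $w$ within a difference. By Lemma A.1, the second moment is $\mathcal O(D_t^2+\epsilon^4)$, where $D_t=\|x^t-x^{t'}\|+\|\lambda_t-\lambda_{t'}\|_1$.

Each $v_t$ is a sum of at most $1+\log_2E$ estimates. Averaging and selection make all of them accurate to $\epsilon/(4+4\log_2E)$ with probability $0.99$. A direct estimate costs $\tilde{\mathcal O}(\epsilon^{-2})$ calls, and a difference costs $\tilde{\mathcal O}(1+D_t^2/\epsilon^2)$.

Finally, $\|\lambda_{t+1}-\lambda_t\|_1\le C\alpha\sum_i\lambda_{t,i}|\hat q_{t,i}|$, which has $L^2$ norm $\mathcal O(\epsilon)$. Hence $\mathbb ED_t^2\le C4^j\epsilon^2$ for the stopped process. Its expected amortized cost per step is

$$\tilde{\mathcal O}\Big(\epsilon^{-2}/E+\sum_{2^j<E}2^{-j}4^j\Big)=\tilde{\mathcal O}(1/\epsilon).$$

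By Markov's inequality, a total budget of $\tilde{\mathcal O}(\Gamma\epsilon^{-2}+\epsilon^{-3})$ is exceeded with probability at most $0.1$. All failure probabilities sum to less than $1/3$. ∎

## B PROOF OF THEOREM 4.1

Let $m'=\min\{m,\lfloor e^{(1-\eta)\mathcal I_*}\rfloor\}\ge2$. It suffices to construct $m'$ tasks, since the others can be copies. Fix $\vartheta\in(0,1/4]$, to be chosen in terms of $\eta$. In case (i), put $\rho=0$. In case (ii), put $\rho=(1-2\vartheta)R$ and translate so that $\mathbb P=\mathcal N(0,\mathrm{Id})$.

### B.1 A CODE MADE OF ADVERSARIES

The next lemma uses threshold decoding of a random code (Shannon, 1957), with an added Euclidean margin.

**Lemma B.1.** *There are coordinate-separable functions $F_1,\dots,F_{m'}$ and closed sets $D_1,\dots,D_{m'}$ at pairwise distance at least $c$ with the following properties. Each $\nabla F_i$ is $(1-\vartheta)a$-Lipschitz and bounded by $(1-\vartheta)R$. The inverse $T_i$ of $y\mapsto y-\nabla F_i(y)$ satisfies $\mathbb P(T_i(w)\in D_i)\ge0.6$.*

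*Proof.* Put $a'=(1-\vartheta)a$, $t=\operatorname{artanh}a'$ and $\delta=\vartheta/(a\sqrt k)$. Let $\mathrm{sq}$ be the $1$-periodic function equal to $1$ on $[0,\frac12)$ and $-1$ on $[\frac12,1)$. Let $\Psi$ be $1$-periodic with Lipschitz derivative and $\Psi''=-\mathrm{sq}$ almost everywhere, so that $|\Psi'|\le1/4$. Define

$$\psi(r)=\mathrm{sq}(r)\min\{1,\,2\operatorname{dist}(r,\tfrac12\mathbb Z)/\vartheta\}.$$

This function is $2/\vartheta$-Lipschitz, has mean zero, and satisfies $\int_0^1\psi\,\mathrm{sq}=1-\vartheta$.

A random codeword consists of independent uniform vectors $\phi\in[0,1)^k$ and $u\in\{\pm\rho/\sqrt k\}^k$. Its loss and its decoding score are

$$F(y)=\langle u,y\rangle+a'\delta^2\sum_l\Psi(y_l/\delta-\phi_l),$$

$$U(y)=t\sum_l\psi(y_l/\delta-\phi_l)-k\log\cosh t+\langle u,y\rangle-\rho^2/2.$$

The gradient $\nabla F$ is $a'$-Lipschitz and $\|\nabla F-u\|\le\vartheta$. As $R\ge1$, the stated bounds on $\nabla F$ follow.

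*The score of the correct codeword.* Let $y=T(w)$ and $r_l=y_l/\delta-\phi_l$. Then

$$r_l-a'\Psi'(r_l)=(w_l+u_l)/\delta-\phi_l.$$

Given $(w,u)$, the right sides are independent and uniform modulo one. The left side defines a circle homeomorphism with derivative $1+a'\mathrm{sq}$. Modulo one, the $r_l$ are therefore independent with density $1+a'\mathrm{sq}$, and independent of $(w,u)$. Since $\|y-w-u\|\le\vartheta$,

$$U(y)\ge t\sum_l\psi(r_l)-k\log\cosh t+\langle u,w\rangle+\rho^2/2-\vartheta\rho.$$

We have $ta'-\log\cosh t=\mathrm{cap}(a')$, and the derivative of $\mathrm{cap}$ is $\operatorname{artanh}$. The right side thus has mean

$$k\,\mathrm{cap}(a')-\vartheta kta'+\rho^2/2-\vartheta\rho\ \ge\ (1-C_2\vartheta)\mathcal I_*,$$

where $C_2$ depends only on $\bar a$. Its variance is at most $kt^2+\rho^2\le C\mathcal I_*$. Choose $\vartheta=\eta/(C_2+4)$ and $U_*=(1-(C_2+2)\vartheta)\mathcal I_*$. For large $\mathcal I_*$, Chebyshev's inequality gives $U(T(w))\ge U_*+\vartheta\mathcal I_*$ with probability at least $0.95$.

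*The scores of other codewords.* For fixed $y$, each $\psi(y_l/\delta-\phi_l)$ is centered and lies in $[-1,1]$. Its exponential moment at $t$ is at most $\cosh t$. Hence

$$\mathbb Ee^{U(y)}\le\exp\Big(\frac{\rho^2}2\Big(\frac{\|y\|^2}k-1\Big)\Big)\le e^{\vartheta\mathcal I_*}$$

whenever $\rho=0$ or $\|y\|^2\le(1+\vartheta)k$. In case (ii), the latter holds for $y=T(w)$ with probability at least $0.95$, because $\|T(w)\|\le\|w\|+R$, $R\le c\sqrt k$, and $k$ is large.

Draw $2m'$ independent codewords and put

$$D_i=\{y:U_i(y)\ge U_*+\vartheta\mathcal I_*\text{ and }U_j(y)\le U_*\text{ for all }j\ne i\}.$$

Outside the norm exception, Markov's inequality bounds the probability that another score exceeds $U_*$ at $T_i(w)$ by

$$2m'e^{\vartheta\mathcal I_*-U_*}\le2e^{-\vartheta\mathcal I_*}\le0.05.$$

So for some code, the average of $\mathbb P(T_i(w)\notin D_i)$ is at most $0.15$. At least $m'$ of its codewords have error at most $0.4$, and we keep $m'$ of these.

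*The margin.* Each score has Lipschitz constant at most $2tak/\vartheta^2+\rho\le C\mathcal I_*$. Between $D_i$ and $D_j$, the score $U_i$ changes by at least $\vartheta\mathcal I_*$. The sets are therefore at distance at least $c$. ∎

### B.2 THE HARD LOSSES

We divide each $D_i$ into many cells of small mass. Let $k'=\lceil C\log(1/\epsilon)\rceil\le k$ and $r=c/k'$. For $j\in\{0,1\}^{k'}$, let $E_j$ be the set of $y$ with $\lfloor y_l\rfloor\equiv j_l\pmod2$ for all $l\le k'$. Let $A_{ij}$ consist of the points of $D_i\cap E_j$ whose first $k'$ coordinates are at least $2r$ from every integer. The sets $A_{ij}$ are pairwise at distance at least $4r$.

Given the center $z\sim\mathbb P_0$, the coordinates of $T_i(w)$ are independent. Each is the image of a unit-variance Gaussian under an increasing map whose inverse has slopes in $[1-\bar a,2]$. Each parity therefore has probability at least a constant $c_0>0$, and the $2r$-neighborhood of the integers has probability at most $Cr$. Our choices of $k'$ and $r$ give

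$$\mathbb P(T_i(w)\in E_j)\le(1-c_0)^{k'}\le\epsilon^3,\qquad\sum_j\mathbb P(T_i(w)\in A_{ij})\ge\tfrac12.\tag{B.1}$$

By Lasry & Lions (1986), for every $\lambda>0$, a bounded $1$-Lipschitz function on $\mathbb R^k$ is uniformly within $\lambda$ of a $1$-Lipschitz function with $(C/\lambda)$-Lipschitz gradient. The constant is universal. Apply this to $\min\{\operatorname{dist}(\cdot,A_{ij}),r\}$ with $\lambda=r/4$, and compose with a smooth cutoff. We obtain $b_{ij}:\mathbb R^k\to[0,1]$ that equals one on $A_{ij}$ and vanishes outside its $r$-neighborhood. Its gradient is bounded by $C/r$ and is $(C/r^2)$-Lipschitz.

These functions have disjoint supports, and $b_{ij}$ is supported in $E_j$. For signs $\xi_{ij}$ and a small constant $\kappa\le1$, define on $\mathbb R\times\mathbb R^k$

$$f_i(x,y)=\gamma F_i(y)+\kappa\Big(x^2+r^2\sin(x/r)\sum_j\xi_{ij}b_{ij}(y)\Big),\qquad x_0=0.\tag{B.2}$$

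For small $\kappa$, these losses satisfy the assumptions:

- The bracket has a $C$-Lipschitz gradient, and $\gamma\nabla F_i$ is $(1-\vartheta)L_w$-Lipschitz. This gives Assumption 1.
- The derivative in $x$ varies over $y$ by at most $2\kappa r$, and $H_i(x)\ge H_i(0)-\kappa r^2$. Together with Danskin's theorem and dominated convergence, this gives Assumption 3.
- We have $\|\nabla_yf_i\|\le(1-\vartheta)\gamma R+C\kappa r\le\gamma R$, because $\gamma R\ge L_w$. This gives Assumption 4.

Each $f_i$ is convex in $x$, and hence so is $H_i$. At $x=0$ the inner maximizer is $T_i(w)$, so

$$H_i'(0)=\kappa r\sum_j\xi_{ij}p_{ij},\qquad p_{ij}=\mathbb E\,b_{ij}(T_i(w)).$$

By (B.1), $p_{ij}\le\epsilon^3$ and $\frac12\le\sum_jp_{ij}\le1$. Since the supports are disjoint, **the answer to any call depends on at most one sign**, even though it contains all $m$ gradients.

### B.3 INDISTINGUISHABILITY

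Put $\beta=8\epsilon/(\kappa r)$, which lies in $[8\epsilon,1/2]$ for small $\epsilon$. Let $\pi^\pm$ be the law of a table of independent signs with mean $\pm\beta$. Under $\pi^\pm$, Chebyshev's inequality gives $\pm H_i'(0)\ge2\epsilon$ except with probability $16\epsilon^3/\beta^2\le0.01$. Let $\pi_i^\pm$ be $\pi^\pm$ conditioned on this event.

Under the *null*, each task $i$ independently receives a table from $\pi_i^-$. Then $x_0$ is not $\epsilon$-Pareto stationary. Problem D requires a direction, and Problem O requires a nonzero output.

Under *alternative $i$*, task $i$ instead receives a table from $\pi_i^+$. Two derivatives at zero now have opposite signs. There is no common descent direction, and convexity gives $\mathcal S=\{0\}$. An algorithm for either problem therefore distinguishes the null from every alternative with probability at least $2/3$.

Suppose it makes at most $N$ calls. Under the null, some table $i$ is probed at most $N/m'$ times in expectation. Stop the algorithm and report "alternative" if it tries to probe this table more than $q=100N/m'$ times. This changes its null success probability by at most $0.01$ and cannot reduce its success probability under alternative $i$. Replacing $\pi_i^\pm$ by $\pi^\pm$ costs at most $0.02$ in total.

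Treat the other tables as internal randomness. We obtain a test that distinguishes signs of mean $-\beta$ from signs of mean $\beta$, with advantage at least $0.3$, from at most $q$ independent observations. Each observation has relative entropy $\beta\log\frac{1+\beta}{1-\beta}\le3\beta^2$. Pinsker's inequality gives $0.3\le\sqrt{3q\beta^2/2}$. Therefore

$$N\ge\frac{cm'}{\beta^2}\ge\frac{cm'}{\epsilon^2\log^2(1/\epsilon)}.\qquad∎$$
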